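# Nearly degenerate Gaussian mixtures and blind source separation beyond the root-T rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood of a Gaussian mixture diverges when a component collapses, and penalties are usually designed to keep every component far from collapse. We show that nearly collapsed components are valuable in blind source separation. We consider $T$ i.i.d. observations of a square, noiseless mixture of independent sources. Each source is fitted by a Gaussian mixture with a free number of components, under a penalizing factor that vanishes like a power of each variance. We prove that the global maximizer extracts every source at the best rate allowed by *known* source densities, once $T$ is divided by a power of $\log T$.

The sources must have exponential tails, and at most one may be Gaussian. Their densities must have a polynomial Hellinger modulus, with small shifts detectable on a single interval. These last two conditions cover all log-concave densities, all densities with finite Fisher information, and all densities of bounded variation with a jump. Up to logarithms, one estimator thus attains $T^{-1/2}$ for a Laplace source, $T^{-1}$ for a uniform source and $T^{-2}$ for an arcsine source. Without the interval condition, no estimator has this guarantee.

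## I. Introduction

The data studied here are produced in two stages:

1. hidden i.i.d. vectors $(s_t)_{t=1..T}$ of $\mathbb R^n$, whose coordinates are independent, with unit variances and unknown densities $p_1,\dots,p_n$;
2. observations $x_t=As_t$, where $A$ is an unknown invertible matrix.

The dimension $n\ge2$ is fixed and there is no additive noise. A vector $b$ extracts source $i$ with error
$$\operatorname{err}_i(b)=\frac{\big(\sum_{j\ne i}g_j^2\big)^{1/2}}{|g_i|},\qquad g=A^{\top}b .$$

### Maximum Likelihood

A common method gives each source a Gaussian mixture density $f_i$ [2–4] and maximizes
$$T\log|\det B|+\sum_{i=1}^n\sum_{t=1}^T\log f_i(b_i^\top x_t) \tag{1}$$
over the mixtures and the matrix $B$ with rows $b_i^\top$. This function is unbounded. Snoussi and Mohammad-Djafari [1] describe the singularities of Gaussian mixture likelihoods, including those arising in source separation, and remove them with Inverse Wishart priors.

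A fixed Inverse Wishart prior keeps every fitted standard deviation above a multiple of $T^{-1/2}$. For a uniform source, however, the decisive observations lie within about $1/T$ of the edges. We ask whether the likelihood can come close enough to its singularities to use this information, without being captured by accidental ones.

The general theory of source separation works at the rate $T^{-1/2}$. Chen and Bickel [5] give an efficient estimator for smooth densities, and rank methods are studied in [6]. The log-concave estimator of Samworth and Yuan [7] is proved consistent without smoothness, but no rate is given there. Pham [8] proposes a method suited to bounded sources. Adaptation to faster rates is known for the center of a symmetric law [9, 10]. The closest result is that of Compton and Valiant [10], who reach the two-point testing bound for symmetric mixtures of log-concave laws by means of interval tests. We know of no published counterpart for source separation.

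### Main Contributions

**Degeneracy control:** a power penalty ensures that a maximizer exists, with no bound on the number of components and no prescribed floor on their widths.

**Effect of mixing:** adding a small amount of the other sources to one source lowers its maximized likelihood, up to a power of $\log T$. The bound contains no density approximation error. This is essential, since the densities concerned cannot in general be estimated at a nearly parametric rate.

**Separation rates:** under conditions (H.1)–(H.3) below, each source is extracted at its own optimal rate, after dividing $T$ by a power of $\log T$. The estimator uses no knowledge of the smoothness or of the singular points.

## II. Accuracy allowed by known densities

For a density $p$ with law $P$, put
$$\delta(r)=\sup_{|v|\le r}\int\Big(\sqrt{p(x+v)}-\sqrt{p(x)}\Big)^2dx,\qquad \omega(y)=\sup\{r:\delta(r)\le y\}.$$
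We write $\delta_i,\omega_i$ when $p=p_i$. The function $\sqrt\delta$ is continuous and subadditive, so
$$\delta(kr)\le(1+k)^2\delta(r),\qquad k>0. \tag{2}$$
The classical two-point argument gives the benchmark.

**Proposition 1 (Lower bound).** Let $j\ne i$. There is $c>0$ with the following property. Put $\epsilon=2\omega_i(c/T)$ and $A'=A(I+\epsilon e_ie_j^\top)$. Any estimator $\hat b$, even one that uses the true densities, satisfies $\operatorname{err}_i(\hat b)\ge\omega_i(c/T)$ with probability at least $1/3$ under $A$ or under $A'$.

*Proof:* see Appendix (VII-A).

The part of $\delta$ visible on one interval is
$$d(r)=\sup_J\ \frac1{r^2}\int_0^r\!\!\int_0^r\Big(\sqrt{P(J+v)}-\sqrt{P(J+v')}\Big)^2dv\,dv',$$
where $J$ ranges over intervals, bounded or not. The triangle inequality in $L^2(J)$ gives $d\le\delta$. We use three conditions.

**(H.1)** At most one source is Gaussian, and each source has $\mathbb Ee^{c|s|}<\infty$ for some $c>0$.

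**(H.2)** Each source has $\delta(r)=O(r^\nu)$ for some $\nu>0$.

**(H.3)** Each source has $\delta(r)=O\big(d(r)\log(1/r)\big)$ as $r\to0$.

**Proposition 2.** A density satisfies (H.2) and (H.3) in each of the following cases.

1. Its Fisher information is finite. Then $\omega(y)\asymp y^{1/2}$.
2. It is log-concave.
3. For some $0<\alpha<2$ we have $\delta(r)=O(r^\alpha)$, and at some point $x_0$ we have $y^{1-\alpha}p(x_0\pm y)\to c_\pm$ as $y\downarrow0$. Here $c_++c_->0$, and $c_+\neq c_-$ if $\alpha=1$. Then $\omega(y)\asymp y^{1/\alpha}$.

*Proof:* see Appendix (VII-B).

*Remark 1:* Case 3 with $\alpha=1$ contains every density of bounded variation with a jump, because squared Hellinger distance is at most $L^1$ distance. Case 3 also contains the gamma and beta densities whose smallest shape parameter is $\alpha<2$.

## III. Penalized solution

Let $f=\sum_{k=1}^K\pi_k\mathcal N(\mu_k,\tau_k^2)$ be a finite mixture. We call $\tau_k$ the width of component $k$. For $\theta>0$ put
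$$\operatorname{pen}_\theta(f)=\Lambda\sum_{k=1}^K\log\Big(2+\frac{\theta}{\tau_k^2}\Big).$$
For a scalar sample $w$ with empirical variance $\theta(w)$, let
$$\Phi(w)=\sup_{f}\Big\{\sum_t\log f(w_t)-\operatorname{pen}_{\theta(w)}(f)\Big\},$$
the supremum being over all finite mixtures. The estimator $\hat B$ is any global maximizer of
$$\mathcal M(B)=T\log|\det B|+\sum_i\Phi(b_i^\top x_{1..T}). \tag{3}$$
This criterion is unchanged when the rows of $B$ are permuted or rescaled.

*Remark 2:* We shall take $\Lambda$ to be a power of $\log T$. Penalties of this strength appear in the consistency theory for a fixed number of components [12]. For fixed $B$ and $K$, the EM update of a variance $v$ remains explicit. It solves $(n_kv-S_k)(2v+\theta)=2\Lambda\theta v$, where $n_k$ and $S_k$ are the usual weighted count and sum of squares.

### A. Existence of the solution

**Proposition 3.** Suppose that $\Lambda>n$, $T>n$, and no $n+1$ observations lie on one affine hyperplane. Then $\mathcal M$ attains its maximum, and the supremum defining $\Phi(b^\top x_{1..T})$ is attained for every $b\ne0$. In a maximizing mixture, each component with $\tau_k^2\le\theta/4$ has at least $\Lambda$ observations within $2\tau_k$ of its mean.

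*Proof:* see Appendix (VII-C).

A component may therefore be extremely narrow, provided that enough observations support it.

## IV. Effect of a small mixing

Replacing $B$ by $BA$ shows that the errors do not depend on $A$. We therefore take $A=I$ and write $\Phi(b)$ for $\Phi(b^\top s_{1..T})$. Conditions (H.1) and (H.2) are in force.

Put $L=\log T$ and $\Lambda=L^\lambda$, with $\lambda$ above a sufficiently large absolute constant. The notation $y\lesssim z$ means $y\le CL^{c}z$ for large $T$. The exponent $c$ is absolute, while $C$ may depend on the source laws and on other fixed quantities.

Let $\mathcal G_T$ be the event on which:

- **(G.1)** all coordinates of $s_1,\dots,s_T$ are at most $L^2$ in modulus;
- **(G.2)** $|\sqrt{\hat P(S)}-\sqrt{P(S)}|\le C\sqrt{L/T}$ for every set $S=\{s:b^\top s\in J\}$ with $J$ an interval, where $P$ and $\hat P$ are the true and empirical laws of $s$;
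- **(G.3)** the empirical covariance is within $\sqrt{L/T}$ of $I$.

Almost surely, $\mathcal G_T$ holds for all large $T$. This follows from (H.1), the Vapnik–Chervonenkis inequality for relative deviations [14, Theorem 5.1], and the law of the iterated logarithm. Given (G.1), the sample is i.i.d. with independent truncated coordinates. We call this the *truncated law*.

Fix $i$ and a vector $\epsilon$ with $\epsilon_i=0$ and $0<|\epsilon|\le1$. Let $X$ be source $i$, and put $V=\epsilon^\top s$ and $W=X+V$. For a partition $\mathcal C$ of the line into intervals, let $\hat P_v$ be the vector of empirical frequencies of $X_t+v$ in $\mathcal C$. Define
$$\hat I(\mathcal C)=\min_q\ \mathbb E_V\,\mathrm{KL}(\hat P_V\,\|\,q),$$
where $q$ is a probability vector and $V$ is drawn afresh from the truncated law.

**Proposition 4.** Fix an integer $m_0$. For each $\epsilon$, the following holds on $\mathcal G_T$, outside an event of probability $O(e^{-L^2})$. For every partition into at most $m_0$ intervals,
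$$\Phi(e_i+\epsilon)-\Phi(e_i)+T\hat I(\mathcal C)\ \lesssim\ \Lambda+\frac{T\delta_i(|\epsilon|)}{\sqrt\Lambda}. \tag{4}$$
The constants do not depend on $\epsilon$.

*Proof:* see Appendix (VII-E).

*Remark 3:* For a density $f$ fixed in advance, $\mathbb E\log f(X+V)$ is an average of the expected log-likelihoods of translates of $f$ on $X$. Mixing then brings no gain, however poor $f$ is. A related argument underlies [7]. The difficulty is that our $f$ is fitted and may have polynomially many components. We show that a component of width $\tau$ enters the overfitting term only with weight $\min(1,|\epsilon|^2/\tau^2)$, and that the penalty controls the sum of these weights.

Let $\kappa_i=\sup_\psi\{2\mathbb E\psi'(X)-\mathbb E\psi(X)^2\}$, over smooth compactly supported $\psi$. This is the Fisher information, possibly infinite [15, §4.4]. Since $X$ has unit variance, $\kappa_i\ge1$, with equality only for a Gaussian source.

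**Proposition 5.** Assume (H.1)–(H.3) and let $0<\kappa'<\kappa_i$. There are $c,\epsilon_0>0$ such that, almost surely for large $T$, all $\epsilon$ with $\epsilon_i=0$ and $|\epsilon|\le\epsilon_0$ satisfy
$$\Phi(e_i+\epsilon)-\Phi(e_i)+\frac T2\kappa'|\epsilon|^2+\frac{cT}{L}\delta_i(|\epsilon|)\ \lesssim\ \Lambda. \tag{5}$$

*Proof:* see Appendix (VII-F).

## V. Separation rates with unknown densities

**Proposition 6 (Consistency).** Under (H.1) and (H.2), the rows of $\hat B$ can be ordered so that $\max_i\operatorname{err}_i(\hat b_i)\to0$ almost surely.

*Proof:* see Appendix (VII-G).

**Theorem 1.** There is an absolute constant $\lambda_0$ such that the following holds for $\Lambda=(\log T)^\lambda$, $\lambda\ge\lambda_0$. Under (H.1)–(H.3), almost surely for all large $T$, the rows of every global maximizer of (3) can be ordered so that
$$\operatorname{err}_i(\hat b_i)\le\omega_i\big(\Lambda^2/T\big),\qquad i=1,\dots,n.$$

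*Proof:* By Proposition 6, we may order and rescale the rows so that $\hat b_i=e_i+\epsilon^{(i)}$, with $\epsilon^{(i)}_i=0$ and $\epsilon^{(i)}\to0$. At most one source is Gaussian, so there are positive $\kappa_i'<\kappa_i$ with $\kappa_i'\kappa_j'>1$ for $i\ne j$. For large $T$,
$$\log|\det\hat B|=-\sum_{i<j}\epsilon^{(i)}_j\epsilon^{(j)}_i+O\Big(\sum_i|\epsilon^{(i)}|^3\Big)\le\frac12\sum_i\kappa_i'|\epsilon^{(i)}|^2 .$$
Sum (5) over $i$ and use $\mathcal M(\hat B)\ge\mathcal M(I)$. This gives $T\sum_i\delta_i(|\epsilon^{(i)}|)\lesssim\Lambda$. If $\lambda_0$ is large enough, then $\delta_i(|\epsilon^{(i)}|)\le\Lambda^2/T$ eventually. □

The table gives examples. Each rate is optimal up to a power of $\log T$ by Proposition 1, and it does not depend on how smooth the other sources are.

| Law of source $i$ | Error, up to a power of $\log T$ |
|---|---|
| Laplace, logistic | $T^{-1/2}$ |
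| Semicircle | $T^{-2/3}$ |
| Uniform, exponential | $T^{-1}$ |
| Arcsine, $\chi^2_1$ | $T^{-2}$ |

Condition (H.3) cannot simply be omitted, whatever the method.

**Proposition 7.** Let $n=2$. No estimator satisfies $\operatorname{err}_i(\hat b_i)\le\omega_i(T^{-1/2})$ for $i=1,2$, after ordering its rows, with probability tending to one for all $A$ and all sources obeying (H.1) and (H.2).

*Proof:* see Appendix (VII-H).

## VI. Conclusion

The narrow components that make the mixture likelihood degenerate also let it locate edges and poles of the source densities. A power penalty removes the degeneracy and keeps this ability. Under (H.1)–(H.3), ignorance of the densities then costs only a power of $\log T$ in sample size.

The result is asymptotic and concerns the global maximizer in the noiseless model. We have not computed $\lambda_0$, and we do not claim that EM reaches this maximizer.

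## VII. Appendix: Proofs of lemmas and propositions

### A. Proof of Proposition 1

Under $A'$, an observation is $A(s+\epsilon s_je_i)$. Take $c=1/(9\,\mathbb E(1+2|s_j|)^2)$. Conditioning on $s_j$ and using (2), the squared Hellinger distance between the two laws is at most $1/(9T)$. The two sample laws are thus within $1/3$ in total variation.

Passing from $A$ to $A'$ adds $\epsilon$ to $g_j/g_i$, so no $b$ has error below $\epsilon/2$ for both. The two probabilities therefore sum to at least $2/3$. □

### B. Proof of Proposition 2

For any density, a half-line ending at a point where the distribution function has a positive derivative gives $d(r)\ge cr^2$. Case 1 follows because $\delta(r)\le\kappa r^2/4$.

In case 3, the measure $\mu(dy)=c_\pm|y|^{\alpha-1}dy$ is not translation invariant. Choose a bounded interval $J_0$ for which $\mu(J_0+v)$ is not constant on $0\le v\le1$. Taking $J=x_0+rJ_0$ and using Fatou's lemma gives $d(r)\ge cr^\alpha$.

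A log-concave density has bounded variation, which gives (H.2). For (H.3) we use the threshold argument of [11], also used in [10]. Let $0<v\le r/3$ and $p'=p(\cdot+v)$, with law $P'$. Let $\eta$ be the supremum of $(\sqrt{P'(J)}-\sqrt{P(J)})^2$ over half-lines. Since $P(J+y)$ is monotone in $y$, a translation of $J$ gives $d(r)\ge2\eta/9$.

The ratio $p'/p$ is monotone. Hence $J_y=\{\sqrt p<(1-y)\sqrt{p'}\}$ is a half-line up to null sets, and $y^2P'(J_y)\le\eta$. Therefore
$$\int(\sqrt{p'}-\sqrt p)_+^2=\int_0^12yP'(J_y)\,dy\le\eta\big(1+\log(1/\eta)\big).$$
The same holds with $p$ and $p'$ exchanged. Now use (2) and $d(r)\ge cr^2$. □

### C. Proof of Proposition 3

Double the width of a component with $\tau^2\le\theta/4$. The penalty falls by at least $\Lambda\log2$. The density of the component is at worst halved within $2\tau$ of its mean, and it increases elsewhere. Doubling is thus a strict improvement if fewer than $\Lambda$ observations lie within $2\tau$. This proves the last assertion.

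Normalize the rows to unit length. By compactness, there is $\tau_0>0$ such that, in every direction, $4\tau_0^2\le\theta$ and each interval of length $4\tau_0$ holds at most $n$ projected observations. We may therefore require all widths to be at least $\tau_0$, and all means to lie in the range of the data.

The densities are then bounded. Along a maximizing sequence, the numbers of components stay bounded, while $|\det B|$ and the fitted densities at the data stay away from zero. No width tends to infinity, since deleting that component would save at least $\Lambda\log2$ at vanishing cost. A subsequence therefore converges to a maximizer. The same argument applies to a fixed row. □

### D. Preliminary facts and three lemmas

A term is *negligible* if it can be made $O(T^{-a})$ for any prescribed $a$, by changing only constant factors. At most $T^{O(1)}$ such terms are ever added, and we omit them. Let $\Omega=[-\lceil4L^3\rceil,\lceil4L^3\rceil)$.

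Let $p$ be a source density. The moving average of $\sqrt p$ over length $h$ is at most $h^{-1/2}$, and it is within $\sqrt{\delta(h)}$ of $\sqrt p$ in $L^2$. Hence $P(p(s)>4/h)\le4\delta(h)$. By (H.2), each source has finite entropy, and an interval of length $h^2$ has probability at most $4h+4\delta(h)$.

Consequently there is $a_0$ such that, for $1\le|b|\le2$, the variable $b^\top s$ falls in any interval of length $4T^{-a_0}$ with probability at most $1/T$. On $\mathcal G_T$, such an interval holds $O(L)$ observations. By Proposition 3, a maximizing mixture $f$ has all its widths at least $T^{-a_0}$.

Comparison with a single Gaussian gives $\operatorname{pen}(f)\lesssim T$. The means of $f$ lie in the range of the data, and
$$\operatorname{pen}_{k\theta}\le k\operatorname{pen}_\theta\qquad(k\ge1). \tag{6}$$
So, on $\mathcal G_T$, the function $\Phi$ is Lipschitz on $1\le|b|\le2$ with constant $T^{O(1)}$.

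For a mixture with widths at least $T^{-a_0}$, write
$$u=\log(f+T^{-3}),\qquad f^\circ=(1-T^{-1})f+T^{-1}\mathcal N(0,T^2).$$
Then $|u|=O(L)$, and $f^\circ\ge(1-T^{-1})e^u$ on $\Omega$. The extra component costs at most $\Lambda$ in penalty. For an interval $Q$, let $5Q$ be the concentric interval five times as long.

**Lemma 1.** Such a mixture determines a partition of $\Omega$ into dyadic intervals $Q$, called cells, of lengths in $[T^{-a_0-1},1]$, with the following properties. On $5Q$, the function $u$ differs negligibly from a polynomial $u_Q$ of degree $O(L)$. There are $\lesssim K$ cells, and for every $r>0$,
$$\sum_Q\min\Big(1,\frac{r^2}{|Q|^2}\Big)\lesssim1+\sum_{k:\tau_k\le1}\min\Big(1,\frac{r^2}{\tau_k^2}\Big). \tag{7}$$

*Proof:* Put $\ell(w)=\min\{1,\min_k(\tau_k+|w-\mu_k|)\}$. Let $z$ be complex with $|z-w|\le\ell(w)/L^2$, and let $y=|w-\mu_k|/\tau_k$. From $w$ to $z$, the exponent of component $k$ changes by at most $2(1+y)^2/L^2$.

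If $y\le L^{2/3}$, the component is multiplied by $1+o(1)$. Otherwise both of its values are at most $\pi_kT^{a_0}e^{-L^{4/3}/4}$ in modulus. Thus
$$|f(z)-f(w)|=o(1)\,(f(w)+T^{-3}). \tag{8}$$
So $u$ is analytic and $O(L)$ on this disc.

Take the maximal dyadic intervals with $|Q|\le\inf_Q\ell/(20L^2)$. Taylor expansion at their centers gives the polynomials. There are $O(L)$ possible lengths, and $\lesssim1$ cells are longer than $1/(40L^2)$. By maximality, any other cell of length $h$ lies within $O(L^2h)$ of a mean $\mu_k$ with $\tau_k<40L^2h\le1$. Each component accounts for $O(L^2)$ cells of each length. Both counts follow. □

**Lemma 2.** Let $f$ have widths at least $T^{-a_0}$, and let $\mathcal C$ be a partition into at most $m_0$ intervals. There are nonnegative combinations $f_C$ of Gaussian densities, $C\in\mathcal C$, such that:

- together they use each component of $f$ at most once, and $\lesssim1$ new components, of widths at least $T^{-O(1)}$;
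- up to negligible terms, $\sum_C\int f_C\le1$, and $f_C\ge f$ at the points of $C\cap\Omega$ at distance at least $T^{-a_0}$ from the endpoints.

*Proof:* It suffices to cut at one point $e\in\Omega$ and repeat. A component with $|\mu_k-e|>L\tau_k$ is assigned to the side containing its mean. It is negligible on the other side. Let $f^\sharp$ be the sum of the remaining components, and put
$$\Theta(y)=\frac1{c_L}\int_{T^{-a_0}/(2L)}^{T}e^{-(y/h-L)^2/2}\,\frac{dh}h,\qquad c_L=\int_1^{2L}e^{-(z-L)^2/2}\,\frac{dz}z .$$
Then $\Theta\ge1$ on $[T^{-a_0},T]$. Values of $h$ with $y/h\notin[1,2L]$ contribute negligibly, so $\Theta(y)+\Theta(-y)\le1$ everywhere, up to a negligible term.

The two functions $f^\sharp(w)\Theta(\pm(w-e))$ thus have the required mass and lower bounds. Since products of Gaussians are Gaussian, they are continuous mixtures of Gaussian densities with $|\mu-e|\le2L\tau$ and $\tau\ge T^{-a_1}$, for some $a_1$.

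All these Gaussians satisfy
$$\tau+|w-\mu|\ge\ell(w):=\min\{1,\max(T^{-a_1},|w-e|/(2L))\}.$$
The construction in Lemma 1, applied to this $\ell$, gives $\lesssim1$ cells. By (8), each Gaussian differs negligibly on each cell from its Taylor polynomial of degree $O(L)$. Carathéodory's theorem replaces each continuous mixture by one with $\lesssim1$ components, the same mass and the same Taylor coefficients. This is the moment-matching device of [13]. □

For a function $g$ of one observation of an i.i.d. sample, with values $g_t$, write
$$\mathbb Dg=\sum_t(g_t-\mathbb Eg),\qquad[g]=\sum_tg_t^2+T\,\mathbb Eg^2 .$$

**Lemma 3.** For integers $1\le m\le T^{O(1)}$, let $\mathcal H_m$ be deterministic classes of functions bounded by $T^{O(1)}$. Suppose that, for each fixed $a$, the class $\mathcal H_m$ has a uniform $T^{-a}$-net of log-cardinality $\lesssim m$. With probability $1-O(e^{-L^2})$, for all $m$ and $g\in\mathcal H_m$, and up to negligible terms,
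$$|\mathbb Dg|\lesssim\sqrt{m[g]},\qquad[g]\lesssim T\,\mathbb Eg^2+m\|g\|_\infty^2 .$$

*Proof:* The inequality $e^{y-y^2/2}\le1+y+y^2/2$ gives $\mathbb E\exp(z\,\mathbb Dg-z^2[g]/2)\le1$, as in [17]. Apply Markov's inequality and a union bound over $m$, the nets, and $z=\pm2^j$ with $|j|\le L^2$. Optimizing $z$ gives the first bound. Applying it to $g^2$ gives the second. □

The description of $m$ cells and their polynomials, to negligible accuracy, has log-cardinality $O(mL^2)$. This supplies the nets used below.

### E. Proof of Proposition 4

We work under the truncated law. Put $\sigma=|\epsilon|$ and $r=\sigma L^3$, so that $|V|\le r$. Let $\xi$ be the square root of the density of $X$, and let $\delta_*$ be its modulus $\delta$ at $\sigma$. By (H.1), $T\delta_*\le2T\delta_i(\sigma)+1$. Norms are $L^2$ norms unless marked otherwise.

Choose measurably a maximizing mixture $f$ for the sample $W_{1..T}$, and take $u$ and its cells from Lemma 1. Expectations are computed with $f$ frozen. Penalties use $\theta=\theta(W)\in[1/2,3]$.

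Call a cell *long* if $|Q|\ge rL^3$, and let $S$ be the union of the other cells. Put $\beta_Q=r/|Q|$, and let $o_Q\lesssim1$ be the oscillation of $u_Q$ on $5Q$. Markov's inequality for polynomials gives, on $5Q$,
$$r|u_Q'|\lesssim o_Q\beta_Q,\qquad r^2|u_Q''|\lesssim o_Q\beta_Q^2 . \tag{9}$$
Define
$$N=1+\sum_Q\min(1,\beta_Q^2),\qquad\mathcal E=1+T\delta_*+T\sup_{|v|,|v'|\le2r}\|u(X+v)-u(X+v')\|^2 .$$

We apply Lemma 3 to functions $1_Q(W)g$, with $Q$ long, and $1_S(W)g$. Here $g$ is one of finitely many expressions given below. Each is Lipschitz, in the uniform norm, in the restriction of $u$ to $[W-2r,W+2r]$. For a long cell we may take $m=1$. For $S$ we may take $m\lesssim N$, because $S$ has $\lesssim N$ cells, each within $2r$ of at most four long ones.

**Step 1: oscillation on the long cells.** We claim that
$$\sum_{Q\text{ long}}[1_Q(W)]\,o_Q^2\beta_Q^2\lesssim\mathcal E+N. \tag{10}$$
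Apply Markov's polynomial inequality to $u_Q'$. On a subinterval of $5Q$ of length at least $c|Q|/L^2\ge2r$, the derivative has constant sign and modulus at least $o_Q/(10|Q|)$. On the left half $J_Q$ of this subinterval, $|u(x+r)-u(x)|\ge o_Q\beta_Q/10$.

Average $\xi(x)^2\le2\xi(y)^2+2(\xi(x)-\xi(y))^2$ over $y\in J_Q$ and integrate over $x\in5Q$. This gives
$$\mathbb P(W\in Q)\le\mathbb P(X\in5Q)\lesssim\mathbb P(X\in J_Q)+\frac1{|Q|}\int_{5Q}\!\int_{5Q}(\xi(x)-\xi(y))^2\,dx\,dy .$$
Multiply by $To_Q^2\beta_Q^2$ and sum. The intervals $5Q$ have overlap $O(L)$, so the first terms contribute $\lesssim\mathcal E$.

For cells of a given length $h$, the last terms sum to $O(h^2\delta_*/\sigma^2)$ by (2). After weighting and summing over lengths, they contribute $\lesssim T\delta_*$. Finally, Lemma 3 gives $[1_Q(W)]\lesssim T\,\mathbb P(W\in Q)+1$. This proves (10).

**Step 2: a deviation bound.** Let $\zeta(w)=(\mathbb E[V\mid W=w]-\mathbb EV)/r$. With $V'$ an independent copy of $V$, and $p_W$ the density of $W$,
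$$r\zeta(w)p_W(w)=\mathbb E\big[(V-\mathbb EV)\big(\xi(w-V)^2-\xi(w-V')^2\big)\big].$$
Cauchy–Schwarz and (2) give $\mathbb E\zeta(W)^2\lesssim\delta_*$. Hence $[\zeta(W)]\lesssim\mathcal E$ by Lemma 3.

Suppose that an expression $g$ of the above type satisfies
$$|g|\lesssim1,\qquad T\,\mathbb E[1_S(W)g^2]\lesssim\mathcal E,\qquad|g|\lesssim\beta_Q\big(o_Q\beta_Q+|\zeta(W)|\big)\ \text{ on each long }Q .$$
Apply Lemma 3 to $S$ and to each long cell. Cauchy–Schwarz over the cells and (10) then give
$$|\mathbb Dg|\lesssim\sqrt{N(\mathcal E+N)}. \tag{11}$$

**Step 3: the penalty controls $N$ and $\mathcal E$.** Let $f_\sigma=f*\mathcal N(0,\sigma^2)$. For $\tau\le1$,
$$\frac{2+\theta/\tau^2}{2+\theta/(\tau^2+\sigma^2)}\ge1+\frac{\sigma^2}{9\tau^2}.$$
By (7), the saving $\Pi=\operatorname{pen}(f)-\operatorname{pen}(f_\sigma)\ge0$ therefore satisfies $\Lambda N\lesssim\Lambda+\Pi$.

Let $U$ be $\mathcal N(0,\sigma^2)$ conditioned on $|U|\le r$, and put
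$$\Gamma_1(w)=u(w)-\mathbb Eu(w+U),\qquad\Gamma_2(w)=L^{-3}\operatorname{Var}u(w+U).$$
A centered variable $Y$ with $|Y|=O(L)$ satisfies $\log\mathbb Ee^Y\ge L^{-3}\mathbb EY^2$, because $e^y\ge1+y+y^2/(2+|y|)$. Hence $u-\log(f_\sigma+T^{-3})\le\Gamma_1-\Gamma_2$, up to a negligible term. Comparing the maximizer $f$ with $f_\sigma^\circ$ gives
$$\Pi\le C\Lambda+\sum_t(\Gamma_1-\Gamma_2)(W_t).$$
By (9), the symmetry of $U$ and the definition of $\mathcal E$, bound (11) applies to $\Gamma_1-\Gamma_2$. Thus
$$\Pi+T\,\mathbb E\Gamma_2(W)\lesssim\Lambda+T|\mathbb E\Gamma_1(W)|+\sqrt{N(\mathcal E+N)}. \tag{12}$$

Fix $V=v_0$ and $U=v$, and let $g(x)=u(x+v_0+v)-u(x+v_0)$. The symmetric second difference of $u$ at $W$ is $g(X)-g(X-v)$. Its mean is at most
$$\big(\|g(X)\|+\|g(X-v)\|\big)\,\|\xi-\xi(\cdot+v)\|$$
in modulus. Therefore $T|\mathbb E\Gamma_1(W)|\lesssim\sqrt{\mathcal E\,T\delta_*}$.

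Next put $\Delta(v)=\|u(X+v)-u(X)\|$. For bounded $g$, the norms $\|g(X+v')\|$ and $\|g(X)\|$ differ by at most $\|g\|_\infty\|\xi-\xi(\cdot+v')\|$. Hence, for $|v|,|v'|\le2r$,
$$\big|\,\|u(X+v)-u(X+v')\|-\Delta(v-v')\,\big|\lesssim\sqrt{\delta_*}. \tag{13}$$
It follows that $\mathbb E\Delta(U-U')^2\lesssim\mathbb E\Gamma_2(W)+\delta_*$, where $U'$ is an independent copy of $U$. The density of $U-U'$ is at least $c/\sigma$ on $[-2\sigma,2\sigma]$.

For $|v|\le\sigma$, inequality (13) gives $\Delta(v)\lesssim\Delta(y)+\Delta(v-y)+\sqrt{\delta_*}$. Averaging over $y\in[0,\sigma]$ yields $\Delta(v)^2\lesssim\mathbb E\Gamma_2(W)+\delta_*$. Splitting a shift of size at most $4r$ into $O(L^3)$ such steps gives
$$\mathcal E\lesssim1+T\delta_*+T\,\mathbb E\Gamma_2(W).$$
Substituting these bounds in (12), we obtain
$$\Lambda N+\mathcal E\lesssim\Lambda+T\delta_*+N+\sqrt{\mathcal E(T\delta_*+N)}.$$
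The square root is absorbed by the arithmetic–geometric mean inequality. The term $N$ is then absorbed because $\lambda$ is large. So
$$\Lambda N+\mathcal E\lesssim\Lambda+T\delta_*. \tag{14}$$

**Step 4: the gain due to overfitting.** Put
$$F(w,v)=u(w)-\mathbb Eu(w-v+V'),\qquad G(w)=\mathbb E[F(W,V)\mid W=w].$$
Independence of $X$ and $V$ gives $\mathbb EF(W,V)=0$, whatever $u$ is. Also $T\,\mathbb EF^2\le\mathcal E$. On a long cell, Taylor's formula and (9) give
$$|F|\lesssim o_Q\beta_Q,\qquad|G|\lesssim\beta_Q\big(o_Q\beta_Q+|\zeta|\big).$$
So (11) applies to $g=1_SF+1_{S^c}G$, which has mean zero.

The remaining sum is $\sum_t1_{S^c}(W_t)\big(F(W_t,V_t)-G(W_t)\big)$. Given $W_{1..T}$, the fitted mixture is fixed, and these terms are independent and centered. Hoeffding's inequality and (10) bound the sum by $\lesssim\sqrt{\mathcal E+N}$, outside probability $O(e^{-L^2})$. With (14),
$$D:=\sum_tu(W_t)-\mathbb E_V\sum_tu(X_t+V)\lesssim\sqrt{N(\mathcal E+N)}\lesssim\frac{\Lambda+T\delta_*}{\sqrt\Lambda}. \tag{15}$$

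**Step 5: a better fit for the unmixed source.** Apply Lemma 2 to $f^\circ$ and $\mathcal C$. Put $z_C=\int f_C+1/T$ and $q_C=z_C/\sum z_{C'}$. Note that $\sum z_C\le1+O(1/T)$.

For $|v|\le r$, take the combination
$$(1-T^{-1})\sum_C\frac{\hat P_v(C)}{z_C}f_C,$$
and assign the missing mass, which is at least $1/T$, to $\mathcal N(0,T^2)$. Call the resulting mixture $g_v$.

At a point $X_t+v\in C$ at distance at least $T^{-a_0}$ from the endpoints, $g_v\ge(1-O(1/T))\,e^u\hat P_v(C)/z_C$. There are $O(L)$ other points. At each of them $g_v\ge T^{-3}$, so this bound fails by only $O(L)$ in the logarithm.

The penalty of $g_v$ exceeds that of $f$ by $\lesssim\Lambda$. This remains true when $g_v$ is penalized with $\theta(X)$ in place of $\theta(W)$. Indeed, (G.3) gives $\theta(X)\le(1+O(L/T))\theta(W)$, and we use (6) and $\operatorname{pen}(f)\lesssim T$.

Since $\Phi$ is invariant under translation of the sample,
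$$\sum_tu(X_t+v)+T\,\mathrm{KL}(\hat P_v\|q)-\operatorname{pen}(f)-\Phi(e_i)\lesssim\Lambda .$$
Average over $v$ with the law of $V$, noting that $q$ does not depend on $v$. Since $\Phi(e_i+\epsilon)\le\sum_tu(W_t)-\operatorname{pen}(f)$, bound (15) gives (4). □

### F. Proof of Proposition 5

Take a grid of mesh $T^{-a}$, with $a$ large. By Borel–Cantelli, (4) eventually holds at all its nonzero points. It suffices to prove (5) there, by the Lipschitz bound on $\Phi$, the subadditivity of $\sqrt{\delta_i}$ and (H.2). Write $\sigma=|\epsilon|$.

Let $V_0$ have the law of $V$ given that the other sources lie in $[-R,R]$. Choosing the constant $R$ large makes both the probability $\rho$ of this event and $\operatorname{Var}V_0/\sigma^2$ as close to one as desired. We have $|V_0|\le C\sigma$ and
$$\hat I(\mathcal C)\ge\rho\,\mathbb E\,\mathrm{KL}(\hat P_{V_0}\|\bar P),\qquad\bar P=\mathbb E\hat P_{V_0}.$$

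**A fixed partition.** Let $\kappa'<\kappa''<\kappa_i$, and choose $\psi$ with $2\mathbb E\psi'(X)-\mathbb E\psi(X)^2>\kappa''$. Let $g$ equal $\psi(y+lh)$ on $[y+lh,y+(l+1)h)$, for $l\in\mathbb Z$.

For almost every $y$, the function $v\mapsto\mathbb Eg(X+v)$ has a derivative $\dot g$ at zero. The average of $\dot g$ over $y\in[0,h]$ is $\mathbb E[\psi(X)-\psi(X-h)]/h$. We can therefore fix $h$ and $y$ with $2\dot g-\mathbb Eg(X)^2>\kappa''$.

Let $\mathcal C$ be a finite partition on which $g$ is constant. With $z=v-\mathbb EV_0$, the variational formula for relative entropy gives
$$\mathrm{KL}(\hat P_v\|\bar P)\ge z(\hat P_vg-\bar Pg)-\tfrac12z^2(1+C\sigma)\bar Pg^2 .$$
By (G.2), $\hat P_vg=\mathbb Eg(X)+v\dot g+o(\sigma)+O(\sqrt{L/T})$ for $|v|\le C\sigma$. Also $\bar Pg^2\to\mathbb Eg(X)^2$ as $\sigma\to0$ and $T\to\infty$. Average over $V_0$. For $R$ large and $\epsilon_0$ small, we obtain
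$$\hat I(\mathcal C)\ge\tfrac12\kappa''\sigma^2-CL/T. \tag{16}$$

**A partition depending on $\epsilon$.** Choose $j$ maximizing $|\epsilon_j|$, and obtain $V_0'$ from $V_0$ by resampling only source $j$. The difference of two independent copies of a variable with density $p$ has a density bounded below near zero. Indeed, it dominates the autocorrelation of $\min(p,1)$, which is continuous and positive at zero. So $V_0-V_0'$ has density at least $c/\sigma$ on $[-r_1,r_1]$, with $r_1=c_1\sigma$.

For an interval $J$, put $\varphi(y)=\sqrt{\mathbb P(X\in J+y)}$, under the original law. Then
$$\int_{|y|\le C\sigma}2\operatorname{Var}\varphi(y-V_0)\,dy\ \ge\ \mathbb E\int_0^{r_1}\big(\varphi(z)-\varphi(z+V_0-V_0')\big)^2dz\ \ge\ \frac c\sigma\int_0^{r_1}\!\!\int_0^{r_1}(\varphi(z)-\varphi(z'))^2\,dz\,dz' .$$
Hence some $J$ and $y$ satisfy $\operatorname{Var}\varphi(y-V_0)\ge c\,d_i(r_1)$, where $d_i$ is the function $d$ of source $i$. By (H.3), (2) and $\sigma\ge T^{-a}$, this is at least $c\,\delta_i(\sigma)/L$.

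Let $\mathcal C'$ consist of $J+y$ and the intervals on either side. Relative entropy dominates squared Hellinger distance, so (G.2) gives
$$\hat I(\mathcal C')\ge c\,\delta_i(\sigma)/L-CL/T. \tag{17}$$

Apply (4) to both partitions. Combine the results with weights $\kappa'/\kappa''$ and $1-\kappa'/\kappa''$, and insert (16) and (17). For large $\lambda$, the last term of (4) is absorbed by $cT\delta_i(\sigma)/L$. This proves (5). □

### G. Proof of Proposition 6

Write $h$ for differential entropy. For unit $b$, we have $h(b^\top s)\ge\max_j\{h(s_j)+\log|b_j|\}$, and $b^\top s$ has unit variance. So $h(b^\top s)$ is uniformly bounded.

Take a net of the unit sphere of mesh $T^{-a}$, with $a$ large. At a net point $b$, a maximizing mixture has $K\lesssim T/\Lambda$ components, since its penalty is $\lesssim T$. Lemmas 1 and 3 give $|\mathbb Du(b^\top s)|\lesssim T/\sqrt\Lambda=o(T)$.

On $\Omega$ we have $u\le\log f^\circ+O(1/T)$. Since $|\log f^\circ(w)|\le CL+w^2$, removing the truncation changes the expectation by $o(1)$. Gibbs' inequality then yields, almost surely and uniformly on the net,
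$$\Phi(b)/T\le-h(b^\top s)+o(1). \tag{18}$$

Conversely, let $X$ be source $j$ and let $Z$ be an independent standard Gaussian. By Jensen's inequality, $g=p_j*\mathcal N(0,2\tau^2)$ satisfies $\mathbb E\log g(X)\ge-h(X+\tau Z)$. Lower semicontinuity of relative entropy with respect to the Gaussian law gives $\limsup_{\tau\to0}h(X+\tau Z)\le h(X)$.

Discretizing the mixing law produces finite mixtures that converge to $g$ and lie between $ce^{-Cw^2}$ and $C$. Dominated convergence and the strong law give
$$\liminf_T\Phi(e_j)/T\ge-h(X). \tag{19}$$

Give $\hat B$ unit rows, and replace them by their nearest net points to obtain $B'$. From $\mathcal M(\hat B)\ge\mathcal M(I)$, (18), (19) and the Lipschitz bound, $|\det\hat B|$ stays away from zero and
$$\sum_ih(b_i'^\top s)-\log|\det B'|-\sum_jh(s_j)\le o(1).$$
The left side is the mutual information of the coordinates of $B's$. By lower semicontinuity, every limit point $B_\infty$ makes these coordinates independent. Its rows have unit length, so it is orthogonal.

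An orthogonal matrix that preserves the independence of standardized sources, at most one of them Gaussian, is a signed permutation [16, Theorem 11]. This proves the claim. □

### H. Proof of Proposition 7

Let $T_k=2^{10^k}$ and $r_k=T_k^{-3}$, for $k\ge1$. On $[0,1]$ put $p_1=1+\sum_kr_k^{1/20}H_k$. On each dyadic interval of length $r_k$, the function $H_k$ equals an independent fair sign on the left half and its opposite on the right half.

Let $s_2$ and $\epsilon$ be uniform on $[0,1]$, and observe $x=(s_1+\epsilon s_2,s_2)$. We have $1/2\le p_1\le3/2$, so normalizing the variances changes only constants. Condition (H.1) holds. The $L^1$ modulus gives
$$\delta_1(r)\le C\sum_kr_k^{1/20}\min(1,r/r_k)=O(r^{1/20}),$$
so (H.2) holds too.

A shift by $r_k/2$ gives $\delta_1(r_k)\ge cr_k^{1/10}$, and hence $\omega_1(T_k^{-1/2})\le Cr_k$ for large $k$. Suppose that an estimator had the stated property. Its row with the smaller ratio $|b^{(2)}/b^{(1)}|$ of coordinates would determine $\epsilon$ within $CT_k^{-3}$, with probability tending to one. By dominated convergence, this would remain true after averaging over the signs and $\epsilon$.

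With probability $1-O(T_k^2r_k)$, the $T_k$ values of the first source lie in distinct dyadic intervals of length $r_k$. On this event, averaging their joint density over the signs at levels $k$ and above gives exactly the product density of $p^{(k)}=1+\sum_{l<k}r_l^{1/20}H_l$.

The density $p^{(k)}$ has total variation $O(T_k^{3/10})$. Under it, changing $\epsilon$ by $T_k^{-2}$ changes the sample law by $O(T_k^{-7/10})$ in total variation. The average probability of success is therefore at most $1/2+o(1)$, a contradiction. □
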